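\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\x}{{\mathbf x}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\Y}{{\mathcal Y}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\F}{{\mathcal F}}

\begin{document}

\title{A Short Proof of the Feasibility Bounds for Multiple Sequence
Reconstruction from Substrings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Suppose that $m=n^\alpha$ independent, uniformly random binary sequences of
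length $n$ are observed only through the pooled, noiseless set of their
substrings of length $k=\beta\log n$. Levick and Shomorony showed that, as
$n\to\infty$, reconstruction is feasible if $\beta>\max(2\alpha+1,\alpha+2)$
and infeasible if $\beta<\max(2\alpha+1,\alpha+\frac32)$. We give a short,
self-contained proof of their theorem. The feasibility part examines one
candidate sequence at a time, and its two conditions appear as the first term
and the ratio of a geometric series. The infeasibility part uses only the
birthday problem for disjoint blocks. It also gives more: reconstruction
fails with probability tending to one whenever
$\beta<\max(2\alpha+1,\frac\alpha2+2)$, which enlarges the known infeasible
region for $\alpha<\frac23$.
\end{abstract}

\section{Introduction}

Sequencing by hybridization reveals which words of length $k$ (or $k$-mers)
occur in a DNA molecule, but not where they occur. Whether the molecule can be
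recovered depends on its repeats~\cite{ukkonen}. For one uniformly random
binary sequence of length $n$, recovery becomes possible at
$k\approx 2\log n$~\cite{dyer,arratia,motahari}. When many molecules are
pooled, as in metagenomics, one must also decide which molecule each $k$-mer
came from.

Levick and Shomorony~\cite{levick} studied the pooled problem for
$m=n^\alpha$ independent, uniformly random binary sources and $k=\beta\log n$.
They proved that reconstruction is feasible for
$\beta>\max(2\alpha+1,\alpha+2)$ and infeasible for
$\beta<\max(2\alpha+1,\alpha+\frac32)$. Their feasibility proof compares the
sources with an entire second solution. It excludes four kinds of repeats,
shows that all solutions visit each node of the de Bruijn graph equally often,
forms a difference graph from a minimal second solution, and counts the shared
subpaths of that graph before taking a union bound.

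In this paper we show that it is enough to look at a single false sequence.
Such a sequence starts where a source starts, ends where a source ends, and
jumps between sources at shared $k$-mers. A jump can be placed in at most
$mn^2$ ways and costs a factor $2^{-k}$ in probability. Requiring the sequence
to have length exactly $n$ saves a factor $n$. The total contribution of
$\ell$ jumps through distinct sources is therefore at most
\[
(m^2n2^{-k})\,(mn^22^{-k})^{\ell-1},
\]
and the two factors give the conditions $\beta>2\alpha+1$ and
$\beta>\alpha+2$. A sequence that returns to a source is handled by stopping
at the return. No multiplicities or difference graphs are needed.

For infeasibility, \cite{levick} computes two second moments over overlapping
$k$-mers, one of them for two equally spaced repeats shared by two sources. We
replace that configuration by interleaved repeats inside one source, and we
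use only disjoint blocks. This removes the overlap calculations and improves
$\alpha+\frac32$ to $\frac\alpha2+2$ in the outer bound; see
Figure~\ref{fig:region}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=4.2cm,y=1.15cm,font=\footnotesize]
\fill[blue!15] (0,2)--(1,3)--(1.5,4)--(0,4)--cycle;
\fill[red!15] (0,2)--(0.6667,2.3333)--(1.5,4)--(1.5,1)--(0,1)--cycle;
\draw (0,2)--(1,3)--(1.5,4);
\draw (0,2)--(0.6667,2.3333)--(1,3);
\draw[dashed] (0,1.5)--(0.5,2)--(0.6667,2.3333);
\draw[->] (0,1)--(1.58,1) node[right] {$\alpha$};
\draw[->] (0,1)--(0,4.25) node[above] {$\beta$};
\foreach \b in {1,2,3,4} \node[left] at (0,\b) {$\b$};
\node[below] at (0,1) {$0$};
\node[below] at (0.6667,1) {$2/3$};
\node[below] at (1,1) {$1$};
\node at (0.45,3.3) {$\Pr(\E)\to0$};
\node at (1.1,1.9) {$\Pr(\E)\to1$};
\end{tikzpicture}
\caption{The regions of Theorem~\ref{thm:main}, where $\E$ is the event that
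reconstruction fails. The dashed line shows the outer bound of~\cite{levick}
where it differs from ours. The white triangle is not decided here.}
\label{fig:region}
\end{figure}

\noindent{\bf Related work:}
The closest work is~\cite{levick}, which to our knowledge contains the only
earlier proof of the theorem. From it we keep the observation that the first
and last $k$-mers of the sources are typically unique, and the exchange of
tails at an aligned repeat. That exchange also appears in Herring's study of
the multiset version of the problem~\cite{herring}, which for uniform sources
gives feasibility for $\beta>2\alpha+2$ and infeasibility for
$\beta<\alpha+1$. The rearrangement at interleaved repeats is due to
Ukkonen~\cite{ukkonen}, and it is the known obstruction for a single random
sequence~\cite{dyer,arratia,motahari}. We only add that $m$ sources give it
$m$ independent chances to occur.

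Our probabilistic tools are standard. Mossel and
Ross~\cite[Props.~3.1 and 3.2]{mossel} use disjoint blocks to make matches
pairwise independent, and reveal symbols in order to handle overlapping
windows. Our union bound resembles the usual count of paths and cycles in a
subcritical random graph. Coded versions of the problem, in which the
sequences may be designed, are studied in~\cite{yehezkeally}. No result from
these papers is assumed below.

\section{Problem Setting and Main Results}

Let $\x_1,\dots,\x_m$ be independent and uniform on $\{0,1\}^n$, and let $\X$
be the collection of these \emph{sources}. For a sequence $\x$, we write
$\x[a]$ for its $a$th bit and $\x[a:b]$ for bits $a$ through $b$. Its $a$th
$k$-mer is $\x(a)=\x[a:a+k-1]$, where $1\le a\le n':=n-k+1$. As
in~\cite{levick}, the observation is the set of $(k+1)$-mers
\[
\Y=\{\x_i[a:a+k] : 1\le i\le m,\ 1\le a\le n-k\}.
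\]
A \emph{solution} is an unordered collection of $m$ sequences of length $n$
whose set of $(k+1)$-mers is $\Y$. Let $\E$ be the event that some solution
differs from $\X$. It does not matter whether a solution may contain a
sequence twice, since our inner bound rules out such solutions and our outer
bound does not use them.

Fix $\alpha,\beta>0$, and let $m$ and $k$ be $n^\alpha$ and $\beta\log_2 n$
rounded to integers. We write $p=2^{-k}=\Theta(n^{-\beta})$.

\begin{definition}
The feasibility region $\F$ consists of the pairs $(\alpha,\beta)$ for which
$\Pr(\E)\to0$ as $n\to\infty$.
\end{definition}

\begin{theorem}\label{thm:main}
For fixed $\alpha,\beta>0$, as $n\to\infty$:
\begin{itemize}
\item if $\beta>\max(2\alpha+1,\alpha+2)$, then $\Pr(\E)\to0$, so
$(\alpha,\beta)\in\F$;
\item if $\beta<\max(2\alpha+1,\frac\alpha2+2)$, then $\Pr(\E)\to1$, so
$(\alpha,\beta)\notin\F$.
\end{itemize}
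\end{theorem}

The first part is the inner bound of~\cite[Thm.~1]{levick}. The second part
contains its outer bound $\beta<\max(2\alpha+1,\alpha+\frac32)$, because
$\alpha+\frac32\le\frac\alpha2+2$ for $\alpha\le1$ and
$\alpha+\frac32\le2\alpha+1$ for $\alpha\ge1$.

Section~\ref{sec:chains} computes the probability that several repeats occur
together. Sections~\ref{sec:inner} and~\ref{sec:outer} prove the two parts of
Theorem~\ref{thm:main}.

\section{Chains of Repeats}\label{sec:chains}

A \emph{chain} of length $\ell\ge1$ is a list of equations
\begin{equation}\label{eq:chain}
\x_{i_{t-1}}(a_t)=\x_{i_t}(b_t),\qquad t=1,\dots,\ell,
\end{equation}
in which $i_1,\dots,i_\ell$ are distinct and $i_0$ either differs from all of
them (an \emph{open} chain) or equals $i_\ell$ (a \emph{closed} chain). Its
\emph{shift} is $\sum_t(b_t-a_t)$.

Let $(i,a)$ denote the location of the bit $\x_i[a]$. Represent equation $t$
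by the $k$ arrows
\[
(i_{t-1},a_t+c)\to(i_t,b_t+c),\qquad 0\le c<k,
\]
so that the chain holds exactly when every arrow joins two equal bits. Call
the chain \emph{acyclic} if its arrows contain no directed cycle (a loop
counts as a cycle). This property depends only on the indices
in~\eqref{eq:chain}.

\begin{lemma}\label{lem:chain}
An acyclic chain of length $\ell$ holds with probability $p^\ell$. A chain
that is not acyclic is closed and has shift zero.
\end{lemma}

\begin{IEEEproof}
If the chain is acyclic, reveal the bits in an order in which every arrow
points forward. The $k\ell$ arrows have distinct heads, since
$i_1,\dots,i_\ell$ are distinct. Each head, when revealed, equals its tail
with conditional probability $\frac12$. This gives $2^{-k\ell}$.

The arrows of equation $t$ lead from source $i_{t-1}$ to source $i_t$. A
directed cycle therefore requires a closed chain, and it runs through the
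equations in cyclic order. Each round adds the shift to the position, so the
shift must be zero.
\end{IEEEproof}

Taking $\ell=1$, we obtain, for any $k$ and even for overlapping $k$-mers,
\begin{equation}\label{eq:pair}
\Pr\big(\x_i(a)=\x_j(b)\big)=2^{-k}\quad\text{if }(i,a)\ne(j,b).
\end{equation}

\section{Inner Bound to Feasibility Region}\label{sec:inner}

Consider the events
\begin{align*}
\A&=\{\x_i(a)=\x_j(b)\text{ for some }(i,a)\ne(j,b),\ a\in\{1,n'\}\},\\
\B&=\{\text{some open chain with shift zero holds}\},\\
\C&=\{\text{some closed acyclic chain holds}\}.
\end{align*}

\begin{lemma}\label{lem:single}
Suppose that none of $\A,\B,\C$ occurs. Let $\z$ be a sequence of length $n$
whose $(k+1)$-mers all lie in $\Y$. If $\z(1)=\x_i(1)$ and $\z(n')=\x_j(n')$
for some $i,j$, then $\z=\x_i$.
\end{lemma}

\begin{IEEEproof}
Choose $1=s_0<s_1<\dots<s_{r+1}=n'$, with $r$ as small as possible, so that
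each \emph{piece} $\z[s_t:s_{t+1}+k-1]$, $0\le t\le r$, is a substring of a
source. Such a choice exists, since the pieces may be taken to be the
$(k+1)$-mers of $\z$. For each piece, fix a source $i_t$ and an offset $d_t$
with
\[
\z[\tau]=\x_{i_t}[\tau+d_t]\quad\text{for }s_t\le\tau\le s_{t+1}+k-1.
\]
As $\A$ does not occur, $i_0=i$ and $d_0=d_r=0$. If $r=0$, then $\z=\x_i$, so
assume that $r\ge1$. Pieces $t-1$ and $t$ share the $k$-mer $\z(s_t)$, which
gives
\begin{equation}\label{eq:jump}
\x_{i_{t-1}}(s_t+d_{t-1})=\x_{i_t}(s_t+d_t),\qquad t=1,\dots,r.
\end{equation}
If $i_0,\dots,i_r$ are distinct, these equations form an open chain with shift
$d_r-d_0=0$, and $\B$ occurs, a contradiction.

Otherwise, choose $g<h$ with $i_g=i_h$ and $h-g$ minimal. Equations
$g+1,\dots,h$ of~\eqref{eq:jump} form a closed chain with shift $d_h-d_g$. As
$\C$ does not occur, this chain has a directed cycle, and $d_g=d_h$ by
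Lemma~\ref{lem:chain}. The arrows of equation $t$ are
\[
(i_{t-1},\tau+d_{t-1})\to(i_t,\tau+d_t),\qquad s_t\le\tau\le s_t+k-1,
\]
so $\tau$ stays fixed as we follow the cycle from equation $g+1$ to
equation~$h$. Hence $s_h\le\tau\le s_{g+1}+k-1$, which means that pieces $g$
and $h$ overlap in $\z$. They are copied from the same source with the same
offset, so their union $\z[s_g:s_{h+1}+k-1]$ is a substring of that source.
Deleting $s_{g+1},\dots,s_h$ now contradicts the minimality of~$r$.
\end{IEEEproof}

Suppose that none of $\A,\B,\C$ occurs, and take any solution. The $m$ words
$\x_i(1)$ are distinct. Each is a prefix of an element of $\Y$, and none is a
suffix of one. Each must therefore occur in the solution, and only at the
start of a sequence. So the $m$ sequences of the solution begin with
$\x_1(1),\dots,\x_m(1)$, in some order. By symmetry, each ends with some
$\x_j(n')$. Lemma~\ref{lem:single} shows that the solution is $\X$. Thus
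$\E\subseteq\A\cup\B\cup\C$.

It remains to count. Put
\[
\theta=m^2np,\qquad \lambda=mn^2p.
\]
By~\eqref{eq:pair}, $\Pr(\A)\le 2m\cdot mn\cdot p=2\theta$. There are at most
$m^{\ell+1}n^{2\ell-1}$ open chains of length $\ell$ with shift zero, because
the other positions determine $b_\ell$. There are at most $m^\ell n^{2\ell}$
closed chains of length $\ell$. Open chains are acyclic, so for $\lambda<1$,
Lemma~\ref{lem:chain} and the union bound give
\begin{equation}\label{eq:bound}
\Pr(\E)\le2\theta+\sum_{\ell\ge1}\theta\lambda^{\ell-1}
+\sum_{\ell\ge1}\lambda^\ell
=2\theta+\frac{\theta+\lambda}{1-\lambda}.
\end{equation}
Since $\theta=\Theta(n^{2\alpha+1-\beta})$ and
$\lambda=\Theta(n^{\alpha+2-\beta})$, the right-hand side tends to zero when
$\beta>\max(2\alpha+1,\alpha+2)$. This proves the first part of
Theorem~\ref{thm:main}.

\section{Outer Bound to Feasibility Region}\label{sec:outer}

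Let $w=\lfloor n/8\rfloor$, and divide the first $8w$ positions of every
source into eight consecutive \emph{parts} of length $w$. Let $\D$ be the
event that some word of length $w$ occurs at two different locations in the
sources. By~\eqref{eq:pair} with $w$ in place of $k$, we have
$\Pr(\D)\le(mn)^22^{-w}\to0$. Outside $\D$, the sources have distinct first
parts. Hence $\E$ occurs if we can change at least one source while preserving
$\Y$, all lengths and all first parts.

Inside each part, fix $N=\lfloor w/k\rfloor=n^{1-o(1)}$ disjoint \emph{blocks}
of length $k$, at the same positions in every source. The blocks are
independent and uniform. Consider any $M$ distinct pairs of blocks, and let
$S$ count the pairs whose two blocks are equal. These $M$ events have
probability $p$. They are pairwise independent, since of any two pairs, one
contains a block that the other does not. By the Cauchy--Schwarz inequality,
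\begin{equation}\label{eq:birthday}
\Pr(S>0)\ge\frac{\mathbb E[S]^2}{\mathbb E[S^2]}
\ge\frac{(Mp)^2}{Mp+(Mp)^2}=\frac{Mp}{1+Mp}.
\end{equation}

First suppose that $\beta<2\alpha+1$. Apply~\eqref{eq:birthday} to the
$M=\binom m2N$ pairs of blocks that lie at the same position of part~2 in two
different sources. Here $Mp=n^{2\alpha+1-\beta-o(1)}\to\infty$. So, with
probability tending to one, there are two sources
\[
\x_i=P\,\bu\,Q,\qquad \x_j=P'\,\bu\,Q',
\]
where $|P|=|P'|$ and $\bu$ is a block in part~2. Exchange $Q$ and $Q'$. This
preserves lengths and first parts. It also preserves $\Y$, because no
$(k+1)$-mer extends beyond both ends of $\bu$. Outside $\D$, the two sources
have different third parts, so $Q\ne Q'$ and $\E$ occurs. Hence
$\Pr(\E)\to1$.

Now suppose that $\beta<\frac\alpha2+2$. Call a source \emph{interleaved} if a
block in its part~2 equals a block in its part~6, and a block in its part~4
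equals a block in its part~8. These two events are independent.
By~\eqref{eq:birthday} with $M=N^2$, a source is interleaved with probability
\[
q\ge\Big(\frac{N^2p}{1+N^2p}\Big)^2\ge\tfrac14\min(1,N^4p^2).
\]
Since $mN^4p^2=n^{\alpha+4-2\beta-o(1)}$, we have $mq\to\infty$. The sources
are independent, so one of them is interleaved with probability at least
$1-e^{-mq}\to1$. Write it as
\[
W_0\,\bu\,W_1\,\bv\,W_2\,\bu\,W_3\,\bv\,W_4,
\]
where $\bu$ and $\bv$ are the repeated blocks, and exchange $W_1$ and $W_3$.
This preserves the length and the first part. It also preserves $\Y$: both
before and after the exchange, the $(k+1)$-mers of the sequence are those of
\[
W_0\bu,\quad \bu W_1\bv,\quad \bv W_2\bu,\quad \bu W_3\bv,\quad \bv W_4.
\]
The words $W_1$ and $W_3$ contain parts 3 and 7, respectively, so both have
length at least $w$. Outside $\D$, their prefixes of length $w$ differ, so the
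exchange changes the source and $\E$ occurs. Again $\Pr(\E)\to1$, which
completes the proof of Theorem~\ref{thm:main}.

\section{Concluding Remarks}

The bound~\eqref{eq:bound} holds for all $m$ and all $k<n$ with $\lambda<1$,
and its proof supplies a decoder. Form the de Bruijn graph, in which each
element of $\Y$ is an edge from its first $k$-mer to its last. Outside
$\A\cup\B\cup\C$, Lemma~\ref{lem:single} says that the sources are exactly the
walks with $n-k$ edges from a node of in-degree zero to a node of out-degree
zero. Dynamic programming over the number of remaining steps finds these walks
in time polynomial in $m$ and $n$.

Apart from the boundary lines, the pairs left undecided are those with
$\alpha<1$ and $\max(2\alpha+1,\frac\alpha2+2)<\beta<\alpha+2$. There
$\lambda\to\infty$, so the series in~\eqref{eq:bound} diverge. To prove
feasibility in this triangle, one may need to make fuller use of the
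requirement that a solution cover all of $\Y$. We used it only to locate the
ends of the sequences.

\end{document}
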